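# Deep Image Prior with a Shallow ReLU Generator Can Need Superpolynomial Width from Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Veen et al. proved that gradient descent on a one-hidden-layer ReLU generator with a fixed Gaussian output layer fits any $m$ orthonormal measurements at width $O(m)$. We show how far this result extends to other measurement matrices and smaller initializations. Take a square Gaussian matrix, any fixed nonzero target, and a sufficiently small initialization. At each width between $Cm$ and $m\exp(c\log^{3/2}m)$, with high probability, gradient descent never fits the measurements, although the network can represent an exact fit. For matrices of norm one and condition number $\kappa$, with the initial output scaled by $\alpha\le1$, width $Cm(\kappa/\alpha)^2$ suffices. We prove that width $m(\kappa/\alpha)^{2-o(1)}$ is necessary in the worst case when $m$ is large and $\alpha$ is at least inverse polynomial in $\kappa$. This includes the original initialization. The results cover every constant step size up to a fixed fraction of the stability limit.

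## 1 Introduction

We study the recovery of a signal from linear measurements
$$y=Ax^*+\text{noise},\qquad A\in\mathbb R^{m\times n},$$
with an untrained neural network. Deep Image Prior (DIP) [1] draws a generator at random and adjusts its weights until the output explains the data. Van Veen et al. [2] brought this method to compressed sensing and analyzed the generator $G(W)=V\,\mathrm{ReLU}(Wz)$, where $V$ is Gaussian and only $W$ is trained. They showed that if $AA^T=I$, then $d\ge Cm$ hidden units are enough for gradient descent to fit any $y$. Since noise is fitted too, they concluded that early stopping is needed.

Their method is proposed for general linear inverse problems, but their theorem concerns orthonormal rows and one initialization scale. Neither restriction matters for expressivity. With probability $1-e^{-cm}$, a set of $3m$ Gaussian vectors positively spans $\mathbb R^m$ [3], so at width $3m$ an exact fit exists for any given $A$ of full row rank. Neither restriction matters for linear least squares either, where poor conditioning only slows convergence. One might therefore expect linear width to suffice in general. We show that not even polynomial width does.

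**Our Contributions:**

- In Section 3 we introduce a parameter $\alpha\le 1$ that scales the initial output, with $\alpha=1$ in [2]. We also give a condition on $(A,y)$ that makes training hard.
- In Section 4 we prove a superpolynomial width lower bound for square and nearly square Gaussian matrices. It holds for small $\alpha$ and any target chosen independently of $A$. In this regime the output stays bounded in the row space of $A$ without any stopping rule.
- Also in Section 4, we determine the worst-case width for matrices of norm one and condition number $\kappa$, when $1/\alpha$ is at most polynomial in $\kappa$ and $m$ is large. It is $m(\kappa/\alpha)^{2-o(1)}$. In particular, without orthonormality the constant $C$ of [2] must be replaced by $\kappa^{2-o(1)}$.

## 2 Background

### 2.1 Untrained Networks: Upper Bounds

The proof in [2] uses the framework of Oymak and Soltanolkotabi [4], in which the Jacobian stays close to its initial value. This is known as lazy training [5]. Heckel and Soltanolkotabi [6] use the same regime to analyze convolutional generators. Buskulic, Fadili and Quéau [7, 8] treat general forward operators with smooth activations. For the squared loss, their sufficient widths are polynomial in the dimensions and in the conditioning of the operator. These upper bounds leave open whether the dependence on conditioning is real. We know of no earlier width lower bound for DIP that grows with the condition number.

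### 2.2 ReLU Networks: Failures of Gradient Descent

The closest negative result is that of Boursier and Flammarion [9]. They exhibit three-point supervised datasets on which a two-layer ReLU network, trained from small initialization, fails at every width. Holzmüller and Steinwart [10] prove another failure result for supervised regression. Both depend on activation patterns across several inputs. DIP has one input, and the difficulty here comes from the measurement matrix. Our bounds apply to a standard random ensemble, and they give the sharp worst-case exponent relating width, conditioning and scale.

Several of our tools have earlier sources. Krylov spaces of tridiagonal matrices underlie the classical iteration lower bounds in convex optimization [11]. We use them to bound width, with no limit on the number of iterations. Comparison with an infinite-width trajectory is standard in mean-field analysis [12]. Bounding the $\ell_1$ norm of a nonnegative fit through a positive vector in the row space is the self-regularization argument of Slawski and Hein [13]. In our proof, gradient descent itself creates many such vectors.

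## 3 Model and Hard Instances

### 3.1 The Generator

Fix $z\ne0$, $y\neq 0$, and $A\in\mathbb R^{m\times n}$ with $m\le n$. Let $G(W)=V\,\mathrm{ReLU}(Wz)$ have $d$ hidden units. The entries of $W_0$ are i.i.d. $\mathcal N(0,1)$ and those of $V\in\mathbb R^{n\times d}$ are i.i.d. $\mathcal N(0,\nu^2)$, independently of each other and of $A$. We keep $V$ fixed and run
$$W_{\tau+1}=W_\tau-\eta\nabla\mathcal L(W_\tau),\qquad \mathcal L(W)=\tfrac12\|AG(W)-y\|^2,$$
with the convention $\mathrm{ReLU}'(0)=1$. We write
$$\nu=\frac{\alpha}{\sqrt{dm}}\frac{\|y\|}{\|z\|},\qquad \eta=\frac{hm}{\alpha^2\|y\|^2},\qquad 0<\alpha\le1,\quad 0<h\le\tfrac12 .$$
The theorem of [2] has $\alpha=1$ and $h\le 8/(4m+d)$. When $\|A\|=1$, our range of $h$ reaches a constant fraction of the stability limit at initialization. Each result below holds for every fixed $h$ in this range.

### 3.2 Rich Measurements

Put $\zeta=1/50$. For a square matrix $B$ and a vector $y\ne0$, let $H=B^TB$ and $q=B^Ty/\|y\|$. We call $(B,y)$ **$k$-rich** if $\|B\|\le1$, $\|q\|\ge\zeta$, and
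$$\Big\|\sum_{j=0}^{k-1}a_jH^jq\Big\|\ge\zeta^k\max_j|a_j|\qquad\text{for all }a\in\mathbb R^k .$$
An orthogonal matrix is never 2-rich. We will see that Gaussian matrices are rich, as is the filter that averages two neighboring samples.

## 4 Theoretical Results

Below, $C$, $c$ and $C_*$ are positive numerical constants, and
$$R=\exp\big(C_*\log^{2/3}(d/m)\big).$$
This quantity grows more slowly than every power of $d/m$.

**Theorem 4.1 (Gaussian measurements).** *Let $m\le n\le m+\sqrt m$, let $A$ have i.i.d. $\mathcal N(0,\frac1{9m})$ entries, and let $y\neq0$ be fixed. Assume*
$$Cm\le d\le m\exp(c\log^{3/2}m),\qquad \alpha\le R^{-1}\sqrt{m/d}.$$
*Then with probability at least $1-Ce^{-c\sqrt m}$, for all $\tau\ge0$,*
$$\|AG(W_\tau)-y\|\ge\frac{\|y\|}{14R}\qquad\text{and}\qquad\|A^+AG(W_\tau)\|\le R\|y\| .$$

The factor $9$ only serves to make $\|A\|\le1$. The target may be pure noise, and in that case training forever does not fit the noise.

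**Theorem 4.2 (Worst-case lower bound).** *Let $\kappa\ge2$ and $n\ge m\ge2\sqrt{\log\kappa}$. Assume*
$$C\le\frac dm\le\min\Big\{\exp(c\log^{3/2}\kappa),\ \ \frac{\kappa^2}{\alpha^2}\exp\Big(-C\log^{2/3}\frac\kappa\alpha\Big)\Big\}.$$
*There are $A$ and $y$, depending only on $(m,n,d,\kappa,\alpha)$, with $\|A\|=1$ and $\sigma_{\min}(A)=1/\kappa$, such that with probability at least $1-Ce^{-cm}$,*
$$\|AG(W_\tau)-y\|\ge\tfrac12\|y\|\qquad\text{for all }\tau\ge0 .$$
*All but at most $\sqrt{\log\kappa}$ singular values of $A$ equal one.*

**Theorem 4.3 (Upper bound).** *Let the $m$ singular values of $A$ lie in $[1/\kappa,1]$, and let $d\ge Cm(\kappa/\alpha)^2$. Then for each $y\ne0$, with probability at least $1-Ce^{-cm}$,*
$$\|AG(W_\tau)-y\|\le3\Big(1-\frac h{16\kappa^2}\Big)^\tau\|y\|\qquad\text{for all }\tau\ge0 .$$

Theorem 4.3 is a short lazy-training argument in the manner of [2, 4], included to show that Theorem 4.2 is sharp. For $\alpha=\kappa^{-p}$ with fixed $p\ge0$, the two theorems give the worst-case width $m\kappa^{2+2p-o(1)}$. Thus, in the worst case, gradient descent needs almost the full width that makes training lazy. For smaller $\alpha$, Theorem 4.2 excludes every bound of the form $m\cdot\mathrm{poly}(\kappa)$.

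Both lower bounds follow from a cap on the size of the output.

**Theorem 4.4 (Bounded output).** *Let $n=m$, $d\ge Cm$, and*
$$k=\lceil\log^{1/3}(d/m)\rceil,\qquad M=\max\{1,\ \alpha R\sqrt{d/m}\}.$$
*Let $A=M^{-1}B\oplus I$ and $y=(y_B,0)$, where $(B,y_B)$ is $k$-rich and the identity block may be absent. Assume that at least $\zeta m$ singular values of $A$ are at least $\zeta$. Then with probability at least $1-Ce^{-cm}$,*
$$\|G(W_\tau)\|\le MR\|y\|\qquad\text{for all }\tau\ge0 .$$

The proof starts from the fact that, with a single input, a neuron that switches off never returns. Each early iterate therefore imposes a permanent half-space constraint on the columns of $V$ that remain usable. To produce a large output with bounded measurements, the network must use columns close to the boundaries of all these half-spaces at once.

Richness gives $k$ boundaries that are linearly independent at precision $e^{-O(k^2)}$. A Gaussian column is within $\theta$ of all of them with probability at most $(\theta e^{O(k^2)})^k$. Taking $k$ of order $\sqrt{\log(1/\theta)}$ produces the exponent $3/2$. Most of the work lies in proving this independence for the nonlinear dynamics, uniformly in the step size.

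## 5 Conclusion

For the generator of [2], the linear-width guarantee does not extend to general measurement matrices. The worst-case cost is nearly quadratic in the condition number at the original scale, and it is superpolynomial from small initialization. Our results concern plain gradient descent with a fixed output layer. They do not cover training $V$, convolutional generators, or adaptive optimizers. We do not know whether the exponent $3/2$ is optimal.

## References

[1] D. Ulyanov, A. Vedaldi, V. Lempitsky. Deep image prior. CVPR, 2018.

[2] D. Van Veen, A. Jalal, M. Soltanolkotabi, E. Price, S. Vishwanath, A. G. Dimakis. Compressed sensing with deep image prior and learned regularization. arXiv:1806.06438.

[3] J. G. Wendel. A problem in geometric probability. Math. Scand., 1962.

[4] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory, 2020.

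[5] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[6] R. Heckel, M. Soltanolkotabi. Compressive sensing with un-trained neural networks: gradient descent finds the smoothest approximation. arXiv:2005.03991.

[7] N. Buskulic, J. Fadili, Y. Quéau. Convergence and recovery guarantees of unsupervised neural networks for inverse problems. arXiv:2309.12128.

[8] N. Buskulic, J. Fadili, Y. Quéau. Recovery guarantees of unsupervised neural networks for inverse problems trained with gradient descent. arXiv:2403.05395.

[9] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR, 2025.

[10] D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. arXiv:2002.04861.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

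[13] M. Slawski, M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. arXiv:1205.0953.

[14] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[15] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx., 2008.

[16] I. Dumitriu, A. Edelman. Matrix models for beta ensembles. J. Math. Phys., 2002.

## A Proof of Section 4: Bounds on the Width

### A.1 Notation

Let $\ell=\log(d/m)$ and $k=\lceil\ell^{1/3}\rceil$. We use
$$L=C_L\sqrt\ell,\qquad t_*=e^{-C_0k},\qquad\sigma=e^{-C_1k^2},\qquad R=e^{C_*\ell^{2/3}},\qquad\delta=e^{-\ell/20}.$$
The constants $C_L,C_0,C_1$ are chosen large in this order, $C_*=4(C_1+3)$, and finally $\ell$ is assumed large. In the lemmas and in Section A.4, unnamed constants $C,c$ do not depend on $C_0,C_1,C_*$. In the list
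$$\ell,\quad 1/t_*,\quad R,\quad 1/\delta,$$
each term eventually exceeds every fixed power of the previous one. We use this without comment.

For a vector or matrix on $\mathbb R\times\mathbb R^m$, a superscript $v$ denotes its $\mathbb R^m$ block. If $\xi$ is standard Gaussian and $E$ is any event, Cauchy–Schwarz gives
$$\|\mathbb E[\xi\xi^T1_E]\|\le\sqrt{3\,\mathbb P(E)}.\tag{1}$$

### A.2 Preliminaries

Write $A=A'O$, where $A'$ is square and $O$ has orthonormal rows. The dynamics depend on $V$ only through the Gaussian matrix $OV$, so we may assume $n=m$.

Let $M$ be as in Theorem 4.4, or let $M=1$ when proving Theorem 4.3. Write the columns of $V$ as $\nu v_i$, put $W_0z=\|z\|g$, and define
$$u_\tau=\frac{d\nu\,W_\tau z}{M\|y\|},\qquad x_\tau=\frac{G(W_\tau)}{M\|y\|},\qquad b=\frac\alpha M\sqrt{\frac dm}.$$
We replace $(A,y,h)$ by $(MA,\ y/\|y\|,\ h/M^2)$ and keep the same letters, except in Section A.6. Thus $\|A\|\le M$, $\|y\|=1$ and $hM^2\le1/2$. In the setting of Theorem 4.4,
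$$A=B\oplus MI,\qquad b\le1/R,\qquad\text{and either }M=1\text{ or }b=1/R.\tag{2}$$

With $r_\tau=y-Ax_\tau$, gradient descent reads
$$u_{0,i}=bg_i,\qquad u_{\tau+1,i}=u_{\tau,i}+h\,1\{u_{\tau,i}\ge0\}\,v_i^TA^Tr_\tau,\qquad x_\tau=\frac1d\sum_iv_i(u_{\tau,i})_+ .$$
The vectors $\xi_i=(g_i,v_i)$ are i.i.d. standard Gaussian. A negative coordinate of $u$ never moves again. So if we set
$$\lambda_\tau=h\sum_{s<\tau}A^Tr_s,\qquad\Lambda_\tau=(b,\lambda_\tau),\qquad S_\tau=\{i:\xi_i^T\Lambda_s\ge0\text{ for all }0\le s\le\tau\},$$
then $S_\tau$ is the set of live neurons, and
$$x_\tau=(K_\tau\Lambda_\tau)^v,\qquad K_\tau=\frac1d\sum_{i\in S_\tau}\xi_i\xi_i^T .$$

In one step, $(u_i)_+$ changes by a multiple of $v_i^T(\lambda_{\tau+1}-\lambda_\tau)$. The multiplier lies in $[0,1]$, equals one on $S_{\tau+1}$, and vanishes outside $S_\tau$. Hence
$$x_{\tau+1}-x_\tau=hQ_\tau A^Tr_\tau,\qquad K_{\tau+1}^v\preceq Q_\tau\preceq K_\tau^v.\tag{3}$$
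If $\|K_0\|\le2$, then $0\preceq hAQ_\tau A^T\preceq I$, and therefore
$$\|r_{\tau+1}\|^2\le\|r_\tau\|^2-h\,(A^Tr_\tau)^TK_{\tau+1}^v(A^Tr_\tau).\tag{4}$$

The *infinite-width path* is the deterministic recursion obtained by replacing averages with expectations over a standard Gaussian $\xi=(g,v)$:
$$\bar\lambda_\tau=h\sum_{s<\tau}A^T\bar r_s,\qquad \bar\Lambda_\tau=(b,\bar\lambda_\tau),\qquad\Omega_\tau=\{\xi:\xi^T\bar\Lambda_s\ge0\text{ for all }0\le s\le\tau\},$$
$$p_\tau=\mathbb P(\Omega_\tau),\qquad\bar K_\tau=\mathbb E[\xi\xi^T1_{\Omega_\tau}],\qquad\bar x_\tau=(\bar K_\tau\bar\Lambda_\tau)^v,\qquad\bar r_\tau=y-A\bar x_\tau .$$
It also satisfies (3) and (4), with $\bar K_\tau\preceq I$ and $\bar x_0=0$.

We examine the times $N,2N,\dots,T=kN$, chosen as follows.

- *Small steps*, $h\le t_*/k$. Take $N=\lfloor t_*/(kh)\rfloor$ and put $t=Th\in[t_*/2,t_*]$.
- *Large steps*, $h>t_*/k$. Take $N=1$.

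In both cases $Th\le k$.

### A.3 Lemmas for controlling the surviving neurons

These lemmas are proved in Appendix B.

**Lemma A.1 (Gaussian columns).** *Let $\Pi$ be a fixed orthogonal projection on $\mathbb R^m$ of rank at least $\zeta m$. With probability at least $1-Ce^{-cm}$:*

*(a) $\|\frac1d\sum_i\xi_i\xi_i^T\|\le2$, and $\|r_\tau\|\le3$ for all $\tau$.*

*(b) Every nonempty $D\subset[d]$ satisfies $\|\sum_{i\in D}\xi_i\xi_i^T\|\le C\big(m+|D|\log\frac{ed}{|D|}\big)\le L^2\max\{|D|,m\}$.*

*(c) For every finite family of vectors $a_j$, fewer than $m$ indices $i$ satisfy $\sum_j|\xi_i^Ta_j|>L\sum_j\|a_j\|$.*

*(d) For all $w\in\mathbb R^d$ and all $a$, $\ \sum_i|w_i||\xi_i^Ta|\le L(\sqrt m\|w\|_2+\|w\|_1)\|a\|$.*

*(e) For all $w\in\mathbb R^d$, $\ \sqrt m\|w\|_2\le C\big(\|\Pi\sum_iw_iv_i\|+L\|w\|_1\big)$.*

**Lemma A.2 (Nested sets).** *Let $\mathcal E$ be a fixed finite family of Borel sets, totally ordered by inclusion. With probability at least $1-e^{-m-\ell}$, for every $E\in\mathcal E$, the empirical averages of $1_E(\xi_i)$ and of $\xi_i\xi_i^T1_E(\xi_i)$ are within $\delta^2$ of their expectations, the latter in spectral norm.*

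**Lemma A.3 (Independent directions).** *In the setting of Theorem 4.4, $\|\bar\lambda_\tau\|\le\tau h$ for all $\tau$. For $1\le j\le k$, the vector $\bar\lambda_{jN}$ is at distance at least $\sigma$ from the span of $\bar\lambda_N,\dots,\bar\lambda_{(j-1)N}$.*

**Lemma A.4 (Tracking).** *In the setting of Theorem 4.4, with probability at least $1-Ce^{-cm}$, we have $\|\lambda_\tau-\bar\lambda_\tau\|\le\delta$ for all $\tau\le T$.*

**Lemma A.5 (Bidiagonal matrices are rich).** *Let $B$ be lower bidiagonal with $\|B\|\le1$. Suppose $B_{jj}\ge1/4$ for $j\le k$ and $B_{j+1,j}\ge1/4$ for $j<k$. Then $q=B^Te_1$ satisfies $\|q\|\ge1/4$ and $\|\sum_{j<k}a_jH^jq\|\ge2\zeta^k\max_j|a_j|$.*

### A.4 Proof of Theorem 4.4

Let $\Pi$ project onto the right singular vectors of $A$ with singular value at least $\zeta$. We work on the events of Lemmas A.1 and A.4. For $\tau\le T$ we have $\|x_\tau\|\le2\|\Lambda_\tau\|\le2(b+k+\delta)\le R$.

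Now let $\tau>T$ and $w_i=(u_{\tau,i})_+/d$, so that $x_\tau=\sum_iw_iv_i$. Since $\|Ax_\tau\|\le4$, we have $\|\Pi x_\tau\|\le4/\zeta$. Parts (e) and (d) of Lemma A.1 give
$$\sqrt m\|w\|_2\le C_2L\max\{1,\|w\|_1\},\qquad\sum_iw_i|\xi_i^Ta|\le CL^2\max\{1,\|w\|_1\}\|a\|,\tag{5}$$
for a numerical constant $C_2$. In particular $\|x_\tau\|\le CL^2\max\{1,\|w\|_1\}$. We may thus assume $\|w\|_1\ge1$.

*Few neurons are close to all $k$ hyperplanes.* Put $\theta=\sigma e^{-2\ell/k}$ and
$$F=\{i:|v_i^T\bar\lambda_{jN}|\le\theta\text{ for all }1\le j\le k\}.$$
This set does not depend on $\tau$. By Lemma A.3, each $v_i^T\bar\lambda_{jN}$ has conditional variance at least $\sigma^2$ given the preceding ones. Hence $\mathbb P(i\in F)\le(\theta/\sigma)^k=e^{-2\ell}$, and $|F|$ is binomial with mean at most $me^{-\ell}$. With $f=m/(2C_2L)^2$, the Chernoff bound gives
$$\mathbb P(|F|\ge f)\le(me^{1-\ell}/f)^f\le e^{-cm}.$$
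Outside this event, (5) yields $\sum_{i\in F}w_i\le\sqrt{|F|}\,\|w\|_2\le\|w\|_1/2$. Therefore
$$\sum_{j=1}^k\sum_iw_i|v_i^T\bar\lambda_{jN}|\ge\frac\theta2\|w\|_1.\tag{6}$$

*A large output must use such neurons.* Let $s\le T$. If $w_i>0$, then neuron $i$ was alive at time $s$, so $\xi_i^T\Lambda_s\ge0$ and
$$|v_i^T\bar\lambda_s|\le\xi_i^T\Lambda_s+|\xi_i^T(b,\lambda_s-\bar\lambda_s)|.$$
Moreover $\sum_iw_i\xi_i^T\Lambda_s=b\sum_iw_ig_i+x_\tau^T\lambda_s$, and
$$x_\tau^T\lambda_s=h\sum_{j<s}(Ax_\tau)^Tr_j\le12k .$$
Combining these facts with (5) and (6), we obtain
$$\frac\theta2\|w\|_1\le12k^2+CkL^2(b+\delta)\|w\|_1 .$$
Since $\theta\ge e^{-(C_1+2)k^2}$ and $k^2\le4\ell^{2/3}$, our choice of $C_*$ gives $R\theta\ge e^{4\ell^{2/3}}$. Also $b+\delta\le2/R$, so the last term is at most $\theta\|w\|_1/4$. Thus $\|w\|_1\le48k^2/\theta$, and $\|x_\tau\|\le CL^2k^2/\theta\le R$. ∎

### A.5 Proof of Theorem 4.1

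Here $M=1$. The hypotheses force $m$ to be large. For small $c$ they also give $k\le J:=\lceil36R^2\rceil\le m^{1/4}$.

Rotate so that $y=e_1$. Apply Householder reflections alternately to the columns of $A$ and to its rows other than the first. This preserves $y$ and brings $A$ to the form $[B\ \ 0]$ with $B$ lower bidiagonal, where
$$3\sqrt m\,B_{jj}\sim\chi_{n-j+1},\qquad 3\sqrt m\,B_{j+1,j}\sim\chi_{m-j}$$
(see [16]). The column rotations do not change the conditional law of $V$ given $A$.

By Gaussian concentration, with probability at least $1-Ce^{-c\sqrt m}$, we have $\|B\|\le1$ and $\|B\|_F^2\ge m/10$, and the entries $B_{jj},B_{j+1,j}$ with $j\le J$ are within $m^{-1/4}$ of $1/3$. Then at least $(1/10-\zeta^2)m\ge\zeta m$ singular values are at least $\zeta$. By Lemma A.5, $(B,e_1)$ is $k$-rich. Theorem 4.4 now gives $\|x_\tau\|\le R$ for all $\tau$, which is the second claim.

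Define $\psi_j=(-1)^{j-1}(1-\frac{j-1}J)$ for $j\le J$, and $\psi_j=0$ otherwise. The vector $B^T\psi$ is supported on the first $J$ coordinates. Each of them has absolute value at most $\frac1{3J}+2m^{-1/4}\le\frac3J$, so $\|B^T\psi\|\le3/\sqrt J\le1/(2R)$. Hence
$$\psi^Tr_\tau=1-(B^T\psi)^Tx_\tau\ge\tfrac12 .$$
Since $\|\psi\|\le\sqrt J\le7R$, we get $\|r_\tau\|\ge1/(14R)$. ∎

### A.6 Proof of Theorem 4.2

Here we use the original units. The hypotheses force $\kappa$ to be large. The first upper bound on $d/m$ gives $10R\le\kappa$ and $k+1\le\sqrt{\log\kappa}\le m/2$. The second gives $\ell\le2\log(\kappa/\alpha)$, and then $10\alpha R^2\sqrt{d/m}\le\kappa$. Together they show that $10MR\le\kappa$.

Let $B_0$ be the $k\times k$ matrix with $1/2$ on the diagonal and the subdiagonal, and zeros elsewhere. A Neumann series shows that its singular values lie in $[1/(2k),1]$. Take
$$B=B_0\oplus(M/\kappa),\qquad A=M^{-1}B\oplus I_{m-k-1},\qquad y=(e_1+e_{k+1})/\sqrt2,$$
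and append zero columns to $A$ if $n>m$. Since $M/\kappa\le1/(2k)$, we have $\|A\|=1$ and $\sigma_{\min}(A)=1/\kappa$.

Lemma A.5, applied to the first $k$ coordinates, shows that $(B,y_B)$ is $k$-rich. By Theorem 4.4, coordinate $k+1$ of $AG(W_\tau)$ never exceeds $MR/\kappa\le1/10$. The residual is therefore always at least $1/\sqrt2-1/10>1/2$. ∎

### A.7 Proof of Theorem 4.3

Let $U=\{i:g_i\ge1\}$, and note that $\mathbb P(g\ge1)>0.15$. By the singular value bounds recalled in Section B.1, $\frac1d\sum_{i\in U}v_iv_i^T\succeq I/7$ with probability at least $1-Ce^{-cm}$. By Lemma A.1(b), there is a numerical $\epsilon>0$ such that deleting at most $\epsilon d$ terms from this sum leaves it at least $I/8$.

We show by induction that $K_\tau^v\succeq I/8$. This holds at $\tau=0$. If it holds up to time $\tau$, then (4) and $\|A^Tr_s\|\ge\|r_s\|/\kappa$ give
$$\|r_s\|-\|r_{s+1}\|\ge\frac{h\|A^Tr_s\|}{16\kappa}\ge\frac{h\|r_s\|}{16\kappa^2}\qquad(s<\tau).\tag{7}$$
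Thus $\sum_{s\le\tau}\|\lambda_{s+1}-\lambda_s\|\le48\kappa+3h\le50\kappa$. By Minkowski's inequality and Lemma A.1(a),
$$\frac1d\sum_i\max_{s\le\tau+1}(v_i^T\lambda_s)^2\le2(50\kappa)^2 .$$
A neuron of $U$ that is dead at time $\tau+1$ contributes at least $b^2$ to the sum over $i$. Since $b^2\ge C\kappa^2$, there are at most $\epsilon d$ such neurons. This completes the induction, and (7) gives the rate. ∎

## B Proof of Lemmas for the Surviving Neurons

### B.1 Proof of Lemma A.1

We use two standard facts about a matrix $X$ with i.i.d. $\mathcal N(0,1)$ entries.

- If its dimensions are $n_1\ge n_2$, its singular values lie within $\sqrt{n_2}+a$ of $\sqrt{n_1}$ with probability at least $1-2e^{-a^2/2}$ [14].
- If it is $m_1\times d$ and $s=\lfloor cm_1/\log(ed/m_1)\rfloor$, then with probability at least $1-2e^{-cm_1}$, all $s$-sparse $w$ satisfy $\frac12\|w\|\le\|Xw\|/\sqrt{m_1}\le\frac32\|w\|$ [15].

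(a) The first claim follows from the first fact. Given $g$, the vector $x_0$ is centered Gaussian with covariance $(b/d)^2\|g_+\|^2I$. So with probability $1-Ce^{-cm}$ we have $\|x_0\|\le2b\sqrt{m/d}=2\alpha/M$. Then $\|r_0\|\le3$, and (4) applies.

(b) Use the first fact with $a^2=2m+4|D|\log(ed/|D|)$ and take a union bound over $D$. The second inequality holds because $s\log(ed/s)$ increases on $[1,d]$. This fixes $C_L$.

(c) If $|D|=m$, then (b) and Cauchy–Schwarz give $\sum_{i\in D}|\xi_i^Ta_j|\le Lm\|a_j\|$. Sum over $j$.

(d) Fewer than $m$ indices have $|\xi_i^Ta|>L\|a\|$. Apply Cauchy–Schwarz and (b) to these, and bound the others termwise.

(e) Apply the second fact to the matrix $X$ with columns $\Pi v_i$, with $m_1=\operatorname{rank}\Pi$. If $s=0$, then $m\le CL^2$ and the claim is trivial. Otherwise, split $w$ into blocks of $s$ coordinates in order of decreasing magnitude. The Euclidean norms of all blocks after the first sum to at most $\|w\|_1/\sqrt s$. Hence $\|w\|_2\le2\|Xw\|/\sqrt{m_1}+4\|w\|_1/\sqrt s$, and $m/s\le CL^2$. ∎

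### B.2 Proof of Lemma A.2

For one set $E$ and a unit vector $a$, the variable $(\xi^Ta)^21_E$ has bounded subexponential norm. Bernstein's inequality and a $1/4$-net of the sphere give both estimates with accuracy $\delta^2/2$, except with probability $4\exp(Cm-c\delta^4d)$.

Group the sets according to their Gaussian measure, using intervals of length $\delta^4/12$. Apply the preceding bound to the smallest and the largest set in each group. Both averages are monotone in $E$. By (1), their expectations vary by at most $\delta^2/2$ within a group. This gives accuracy $\delta^2$ for all sets. The union bound has $O(e^{\ell/5})$ terms, and $\delta^4d=me^{4\ell/5}$. ∎

### B.3 Proof of Lemma A.3

**Expansion in powers of $H$.** We first show that
$$\bar x_\tau=p_\tau\bar\lambda_\tau+\sum_{1\le s<\tau}\beta_{\tau s}\bar\lambda_s\qquad\text{for some }\beta_{\tau s}\ge0.\tag{8}$$
We have $\bar x_\tau=\mathbb E\big[v\,(\xi^T\bar\Lambda_\tau)_+\prod_{s<\tau}1\{\xi^T\bar\Lambda_s\ge0\}\big]$. Replace the indicators by smooth nondecreasing approximations, and integrate by parts in $v$. The derivative of the first factor contributes a term that tends to $p_\tau\bar\lambda_\tau$. The other terms lie in the cone generated by the earlier $\bar\lambda_s$. That cone is closed, so (8) follows in the limit.

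By induction, $\bar\lambda_\tau,\bar x_\tau,\bar r_\tau$ lie in the block of $B$, and
$$\bar\lambda_{\tau+1}=\bar\lambda_\tau+h(q-H\bar x_\tau).$$
By (3) and (4), $\|\bar r_\tau\|\le1$, and the increments of $\bar\lambda$ and $\bar x$ have norm at most $h$. This proves the first claim. Substituting (8) gives
$$\bar\lambda_\tau=\sum_{j\ge1}f_j(\tau)(-H)^{j-1}q,$$
where $f_1(\tau)=\tau h$ and
$$f_{j+1}(\tau)=h\sum_{1\le s<\tau}\Big(p_sf_j(s)+\sum_{1\le s'<s}\beta_{ss'}f_j(s')\Big).\tag{9}$$
In particular $f_j\ge0$, and $f_j(\tau)=0$ for $j>\tau$.

Let $\Omega_*=\{g\ge0,\ v^Tq\ge0\}$. By symmetry, $\mathbb P(\Omega_*)=1/4$ and $\mathbb E[vv^T1_{\Omega_*}]=I/4$.

**Large steps.** Since $\Omega_1\supset\Omega_*$, (4) gives $\|\bar r_\tau\|\le1-h\zeta^2/8$ for $\tau\ge1$. Hence $\|\bar x_\tau\|\ge ch$. By (1), $\|\bar x_\tau\|\le\sqrt{3p_\tau}\,\|\bar\Lambda_\tau\|$. As $b\le h$, we obtain
$$ch\le\|\bar\Lambda_\tau\|\le(k+1)h,\qquad p_\tau\ge c/k^2\qquad(1\le\tau\le k).\tag{10}$$
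By (9), $f_\tau(\tau)=h^\tau\prod_{1\le s<\tau}p_s\ge(ch/k^2)^k$ for $\tau\le k$. Subtracting a combination of earlier vectors from $\bar\lambda_\tau$ leaves this coefficient unchanged. By richness, the distance in question is at least $(c\zeta h/k^2)^k$. Since $h>t_*/k$, this is at least $\sigma$ for large $C_1$.

**Small steps: the recursion is nearly linear.** Define $Z(v)=\sum_{s<T}|v^TH(\bar x_{s+1}-\bar x_s)|$. The norms of the vectors in this sum total at most $t$, so $\mathbb EZ\le t$. For $s\le T$ we have $\|\bar x_s\|\le t$, and
$$|v^T(\bar\lambda_{s+1}-\bar\lambda_s)-h\,v^Tq|\le hZ(v),\qquad q^T\bar\lambda_s\ge sh\zeta^2/2.\tag{11}$$
Markov's inequality and $\|q\|\ge\zeta$ give $\mathbb P(|v^Tq|\le Z+t|g|)\le C\sqrt t$. By (11), $\Omega_\tau$ contains $\{g\ge0,\ v^Tq\ge Z\}$. Hence
$$p_\tau\ge1/5\qquad(\tau\le T).\tag{12}$$

Suppose $t^2\le\tau h\le t$. Since $b\le t^3$, every $\xi\in\Omega_\tau$ has $g\ge0$ and $v^Tq\ge-Z-tg$. Thus $\mathbb P(\Omega_\tau\triangle\Omega_*)\le C\sqrt t$. By (1),
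$$\|\bar x_\tau-p_\tau\bar\lambda_\tau\|\le b+\|\bar K_\tau^v-p_\tau I\|\,\tau h\le Ct^{1/4}\tau h.$$
For every $\tau$, the left side is at most $2\tau h$.

Put $\epsilon_\tau=|p_\tau-\frac14|+\sum_s\beta_{\tau s}s/\tau$. Take the inner product of (8) with $q$, and use (11) and $\beta_{\tau s}\ge0$. This gives $\epsilon_\tau\le C$ for $1\le\tau\le T$, and $\epsilon_\tau\le Ct^{1/4}$ when also $\tau h\ge t^2$. So for a numerical $C_3\ge1$,
$$\tfrac14+\epsilon_\tau\le C_3,\qquad\epsilon:=h\sum_{1\le\tau<T}\epsilon_\tau\le Ct^{5/4}.$$

Let $f_j^0(\tau)=4^{1-j}h^j\binom\tau j$, which solves (9) when $p=1/4$ and $\beta=0$. We claim that for $\tau\le T$,
$$f_j(\tau)\le C_3^{j-1}\frac{(\tau h)^j}{j!},\qquad|f_j(\tau)-f_j^0(\tau)|\le(j-1)\,\epsilon\,C_3^{j-2}\frac{(\tau h)^{j-1}}{(j-1)!}.\tag{13}$$
Both bounds hold for $j=1$. The first passes from $j$ to $j+1$ in (9), because $(s'/s)^j\le s'/s$ and $\sum_{s<\tau}s^j\le\tau^{j+1}/(j+1)$. The second passes from $j$ to $j+1$ because
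$$|f_{j+1}(\tau)-f_{j+1}^0(\tau)|\le\frac h4\sum_{s<\tau}|f_j(s)-f_j^0(s)|+\epsilon\,C_3^{j-1}\frac{(\tau h)^j}{j!}.$$
In particular, $|f_j(\tau)-f_j^0(\tau)|\le C^jt^{1/4}\,t^j/j!$.

**Small steps: interpolation.** Let $c_1,\dots,c_k$ be real numbers with $\sum_i|c_i|=1$. It suffices to show that $\|\sum_ic_i\bar\lambda_{iN}\|\ge\sigma$.

Let $P$ be the polynomial of degree at most $k$ with $P(0)=0$ and $P(iN)=\operatorname{sign}c_i$. On the complex disk of radius $2T$ about zero, Lagrange's formula gives
$$|P|\le\sum_{i=0}^k\frac{(3k)^k}{i!(k-i)!}\le(6e)^k.$$
Write $P(\tau)=\sum_{j=1}^k\pi_j\binom\tau j$. The coefficient $\pi_j$ is a $j$th forward difference, so it is a value of $P^{(j)}$ on $[0,T]$. Cauchy's estimate gives $|\pi_j|\le j!\,T^{-j}(6e)^k$. Since $\sum_ic_iP(iN)=1$, some $j\le k$ satisfies
$$\Big|\sum_ic_i\binom{iN}j\Big|\ge40^{-k}\frac{T^j}{j!},\qquad\text{and hence}\qquad\Big|\sum_ic_if_j^0(iN)\Big|\ge160^{-k}\frac{t^j}{j!}.$$
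Recall that $t\le e^{-C_0k}$. For large $C_0$, (13) shows that $|\sum_ic_if_j(iN)|\ge\frac12160^{-k}t^k/k!$. Apply richness to the first $k$ terms of the expansion and (13) to the rest:
$$\Big\|\sum_ic_i\bar\lambda_{iN}\Big\|\ge\frac12\Big(\frac\zeta{160}\Big)^k\frac{t^k}{k!}-\frac{2(C_3t)^{k+1}}{k!}\ge\frac14\Big(\frac\zeta{160}\Big)^k\frac{t^k}{k!}.$$
Since $t\ge t_*/2$, this is at least $\sigma$ for large $C_1$. ∎

### B.4 Proof of Lemma A.4

We work on the event of Lemma A.1. We also apply Lemma A.2 to $O(k)$ deterministic families, including $\{\Omega_\tau\}_{\tau\le T}$. The others are named below.

Put $\Delta_\tau=\lambda_\tau-\bar\lambda_\tau$, so that $\Delta_0=0$ and
$$\Delta_{\tau+1}=\Delta_\tau-hA^TA(x_\tau-\bar x_\tau).\tag{14}$$
Let $D_\tau=S_\tau\triangle\{i:\xi_i\in\Omega_\tau\}$ be the set of neurons on which the two paths disagree. By Lemma A.2,
$$K_\tau-\bar K_\tau=\frac1d\sum_{i\in D_\tau}\pm\,\xi_i\xi_i^T+E_\tau,\qquad\|E_\tau\|\le\delta^2.\tag{15}$$

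**Large steps.** Let $\delta_\tau=\ell^{3\tau}\delta^2$. For each $s\le k$, apply Lemma A.2 to the slabs $\{|\xi^T\bar\Lambda_s|\le L\delta_\tau\}$ with $\tau\le k$.

Suppose $\tau<k$ and $\|\Delta_s\|\le\delta_\tau$ for all $s\le\tau$. If $i\in D_\tau$, then $|\xi_i^T\bar\Lambda_s|\le|v_i^T\Delta_s|$ for some $1\le s\le\tau$. Lemma A.1(c) and (10) give
$$|D_\tau|/d\le k\big(m/d+CL\delta_\tau/h+\delta^2\big)\le CkL\delta_\tau/h .$$
By (15) and Lemma A.1(b),
$$\|x_\tau-\bar x_\tau\|\le2\|\Delta_\tau\|+\|K_\tau-\bar K_\tau\|\,\|\bar\Lambda_\tau\|\le Ck^2L^3\delta_\tau .$$
Since $k^2L^3=O(\ell^{13/6})$, (14) gives $\|\Delta_{\tau+1}\|\le\delta_{\tau+1}$. Finally, $\delta_k\le\delta$.

**Small steps.** Define
$$\omega_s=tb+sh\le1,\qquad\gamma=2L\delta,\qquad\mu_\tau(\xi)=\min_{0\le s\le\tau}\frac{\xi^T\bar\Lambda_s}{\omega_s},\qquad\rho_s=\big((K_s-\bar K_s)\Lambda_s\big)^v .$$
Then $x_s-\bar x_s=\bar K_s^v\Delta_s+\rho_s$. Apply Lemma A.2 to the families $\{\mu_\tau\ge-\gamma\}$ and $\{\mu_\tau>\gamma\}$ with $\tau\le T$, and to the set $\{0\le g\le\gamma t\}$. We prove by induction on $\tau\le T$ that
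$$\|\Delta_s\|\le\delta\omega_s\ \ (s\le\tau),\qquad\|K_s-\bar K_s\|\le\sqrt\delta\ \text{ and }\ \|\rho_s\|\le\frac{\delta\omega_s}{10}\ \ (s<\tau).\tag{16}$$
This is trivial for $\tau=0$. Assume it for some $\tau<T$.

*Step 1: a crude bound on the variation.* We claim that
$$\sum_{s<\tau}\frac{\|\Delta_{s+1}-\Delta_s\|}{\omega_{s+1}}\le\frac1\delta.\tag{17}$$
If $M=1$, then (14) and (16) bound each term by $2h\delta$, which suffices.

Otherwise $b=1/R$, by (2). By (12) and Gaussian anti-concentration, $\bar K_s^v\succeq cI$. So $K_s^v\succeq cI/2$ for $s<\tau$. Summing (4) gives $h\sum_{s\le\tau-2}\|A^Tr_s\|^2\le C$. By Cauchy–Schwarz, $\sum_{s\le\tau-2}\|\lambda_{s+1}-\lambda_s\|\le C$. The path $\bar\lambda$ has length at most $t$, and the last increment of $\Delta$ has norm at most $2\delta$. Hence the sum in (17) is at most $C/\omega_0=CR/t\le1/\delta$.

*Step 2: exceptional neurons.* Using (17), cut $\{0,\dots,\tau\}$ greedily into at most $2\delta^{-2}$ intervals, so that the terms of (17) inside each interval sum to at most $\delta$. For $s$ in an interval $[s_0,s_1]$,
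$$\frac{|v_i^T\Delta_s|}{\omega_s}\le\frac{|v_i^T\Delta_{s_0}|}{\omega_{s_0}}+\sum_{s_0\le j<s_1}\frac{|v_i^T(\Delta_{j+1}-\Delta_j)|}{\omega_{j+1}} .$$
By Lemma A.1(c), the right side exceeds $\gamma$ for fewer than $m$ indices. We apply that lemma twice more, to $Z$ and to $q$. Apart from at most $(2\delta^{-2}+2)m\le\delta^2d$ exceptional indices,
$$\max_{s\le\tau}\frac{|v_i^T\Delta_s|}{\omega_s}\le\gamma,\qquad Z(v_i)\le Lt,\qquad|v_i^Tq|\le L .$$

*Step 3: the other disagreements.* A nonexceptional $i\in D_\tau$ has $g_i\ge0$ and $|\mu_\tau(\xi_i)|\le\gamma$. By (11), $\mu_\tau$ increases at rate at least $\zeta^2/2$ along the vector $(1,q)$. Conditioning on the component of $\xi$ orthogonal to this vector gives $\mathbb P(|\mu_\tau|\le\gamma)\le C\gamma$. So there are at most $C\gamma d$ such indices, and (15) gives $\|K_\tau-\bar K_\tau\|\le CL^2\gamma\le\sqrt\delta$.

To bound $\rho_\tau$ we need an extra factor of $t$. We gain it by splitting these indices into two classes.

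- Suppose $v_i^Tq\ge2Lt$. By (11), $\xi_i^T\bar\Lambda_s\ge bg_i+\gamma sh$. So $\mu_\tau(\xi_i)\le\gamma$ forces $g_i\le\gamma t$. There are at most $2\gamma td$ such indices, and each has $|\xi_i^T\Lambda_\tau|\le3L\omega_\tau$.
- Suppose $v_i^Tq<2Lt$. By (11), $\xi_i^T\bar\Lambda_s$ grows by at most $3Lth$ per step. It is at most $\gamma\omega_s$ at some time $s\le\tau$, and at least $-\gamma\omega_\tau$ at time $\tau$. Hence $|\xi_i^T\Lambda_\tau|\le(2\gamma+3Lt)\omega_\tau\le5Lt\omega_\tau$.

Lemma A.1(b) implies $\|\sum_{i\in D}a_iv_i\|\le L\max\{|D|,m\}\max_i|a_i|$. So the two classes contribute at most $CL^2\gamma t\omega_\tau$ to $\|\rho_\tau\|$. The exceptional indices and $E_\tau$ contribute at most $CL^2\delta^2\|\Lambda_\tau\|$, and $\|\Lambda_\tau\|\le2\omega_\tau/t$. Altogether,
$$\|\rho_\tau\|\le C\big(L^3t+L^2\delta/t\big)\,\delta\omega_\tau\le\delta\omega_\tau/10 .$$

*Step 4: closing the induction.* Split vectors as $\Delta=(\Delta',\Delta'')$ according to $A=B\oplus MI$. Summing (14) in the first block gives $\|\Delta'_{\tau+1}\|\le2t\delta\omega_\tau$.

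The set $\Omega_s$ does not depend on the second block of $v$. So $\bar K_s^v$ is block diagonal with second block $p_sI$, and (14) becomes
$$\Delta''_{s+1}=(1-hM^2p_s)\,\Delta_s''+hM^2p_s\,(-\rho_s''/p_s).$$
This is a convex combination. By (12), $\|\Delta''_{\tau+1}\|\le5\max_{s\le\tau}\|\rho_s\|\le\delta\omega_\tau/2$. Thus $\|\Delta_{\tau+1}\|\le\delta\omega_{\tau+1}$, which proves (16) for $\tau+1$. ∎

### B.5 Proof of Lemma A.5

We have $q=B_{11}e_1$. The matrix $H$ is tridiagonal with entries bounded by one, and $H_{j+1,j}=B_{j+1,j+1}B_{j+1,j}\ge1/16$ for $j<k$. With $e_0=0$,
$$e_{j+1}=\frac{(H-H_{jj}I)e_j-H_{j-1,j}e_{j-1}}{H_{j+1,j}}.$$
It follows that $e_j=P_j(H)q$ for $j\le k$, where $P_j$ has degree $j-1$ and the absolute values of its coefficients sum to at most $4\cdot48^{j-1}$.

Any polynomial $P$ of degree less than $k$ can be written as $\sum_{j\le k}c_jP_j$, and then $\|P(H)q\|^2=\sum_j c_j^2$. So every coefficient of $P$ has absolute value at most
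$$\|P(H)q\|\sum_{j\le k}4\cdot48^{j-1}\le\tfrac12\,50^k\,\|P(H)q\|.\qquad∎$$
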